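# COUPLING ALL DECKS OF THE TRANSPOSITION CHAIN IN ROUNDS

Claude

*Autonomous unpublished manuscript*

The random transposition chain on $n$ items mixes in time $\frac12 n\ln n$, yet a complete coupling made one step at a time needs time of order $n^2$. We ask what is gained by making the coupling in rounds of length $s$. The chain runs in continuous time, and the coupling may remember earlier rounds. For $s=cn$, the best expected coupling time has order $n^2$ when $c<1/2$, order $n^{5/3}$ up to a logarithm when $c=1/2$, and order $n\ln n$ when $c>1/2$. In the last case a memoryless coupling with a bounding chain attains this order. For $n\ll s\ll n\ln n$ we find the constant: all $n!$ starting states can be coupled in time $(\frac34+o(1))n\ln n$, and no faster. More generally, in this range the worst set of $M\ge2$ starting states takes time $(\frac12+o(1))\,n\ln(n\min\{M,\sqrt n\})$.

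**1. Introduction.** To bound a mixing time it is enough to couple two copies of a Markov chain. Coupling from the past [11] asks for more, since the copies started from every state must be brought together. Huber [7] calls such a construction a complete coupling, and his first example is the random transposition chain. He gives a complete coupling and a bounding chain that finish in $O(n^2)$ steps, and observes that no coupling made one step at a time can beat this order. The mixing time is only $\frac12n\ln n$ [5].

For two copies, the gap closes when many steps are coupled at once. Burton and Kovchegov [4] proposed a coupling that looks into the future, and Blumberg [3] obtained order $n\ln n$ by coupling cycle types. Berestycki and Şengül [2] showed that a stretch of $cn$ steps contracts distances by a constant factor exactly when $c>1/2$. They recovered the constant $\frac12$ by letting $c$ grow. These results do not help with all copies at once, because a union bound over $n!$ starting states gives only $O(n^2\ln n)$.

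Here we ask how many steps a complete coupling must handle at a time to pass the $n^2$ barrier, and whether it can then reach the mixing time. Let $T_s(M)$ be the least expected time needed to couple the worst set of $M$ starting states in rounds of length $s$. The chain runs in continuous time and memory of earlier rounds is allowed; Section 2 gives the definition.

We show that the barrier falls at $s=n/2$. However, rounds that are short compared with the mixing time never close the gap entirely. If $s/n\to\infty$ and $s=o(n\ln n)$, then for $2\le M\le n!$,

$$T_s(M)=\left(\tfrac12+o(1)\right)n\ln\left(n\min\{M,\sqrt n\}\right). \tag{1}$$

The case $M=2$ is essentially that of [2]. The constant then grows with the number of copies until it reaches $\frac34$ at $M=\sqrt n$, and it stays there up to $M=n!$. The reason it stops is that a two-layer network with about $n^{3/2}$ edges can route every permutation.

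Section 2 sets up the framework. Sections 3 and 4 treat the two sides of the transition at $n/2$. Sections 5 and 6 prove the lower and upper bounds in (1), and depend only on Section 2.

**2. Couplings made in rounds.** A *deck* is a permutation $x$ of $\{1,\ldots,n\}$, where $x(j)$ is the item in position $j$. Let $\Omega$ be the set of decks. A step of the kernel $\mathbf K$ picks $i$ and $j$ independently and uniformly and replaces $x$ by the composition $x\,(i\ j)$.

Steps occur at the times of a Poisson process of rate 1, so the kernel at time $t$ is $\mathbf K_t=e^{t(\mathbf K-\mathbf I)}$. It sends $x$ to $xg$, where the law $\kappa_t$ of $g$ is invariant under conjugation. All limits are as $n\to\infty$.

DEFINITION 1. A *complete coupling with rounds of length $s$* consists of a filtration $(\mathcal F_r)$ and random maps $\phi_0,\phi_1,\ldots$ from $\Omega$ to $\Omega$ such that $\phi_r$ is $\mathcal F_{r+1}$-measurable and

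$$P(\phi_r(x)=y\mid\mathcal F_r)=\mathbf K_s(x,y)\qquad\forall x,y.$$

It is *memoryless* if the maps are independent and identically distributed.

Write $\Phi_r=\phi_{r-1}\circ\cdots\circ\phi_0$. For $A\subseteq\Omega$, set

$$\tau_A=s\min\{r:|\Phi_r(A)|=1\},\qquad T_s(M)=\max_{|A|=M}\ \inf E[\tau_A],$$

where the infimum is over all couplings in Definition 1.

The coupling in [7] swaps a uniform item into a uniform position. Applying a Poisson number of these maps gives a memoryless coupling for any $s$. Its bounding chain marks some positions as known to hold the same item in every deck. The number of remaining positions never increases, and it falls from $l$ to $l-1$ at rate $l^2/n^2$ [7, Section 3]. Hence the expected time until the end of a round at which at most $k\ge1$ positions are unknown is at most

$$n^2/k+s. \tag{2}$$

Our other couplings use a description of $\kappa_s$ as a shuffle within random blocks. For a set partition $\Pi$ of $\{1,\ldots,n\}$, let $\Omega_\Pi$ be the group of permutations that preserve each block.

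Let $\mu(t)$ be the following chain on integer partitions of $n$, started with all parts equal to 1. For each unordered pair of parts, with sizes $a\ge b$, and each $1\le r\le b$, the pair is replaced by $a+r$ and $b-r$ at rate $2(a-b+2r)/n^2$. Empty parts are discarded.

LEMMA 1. *Given $\mu(s)$, let $\Pi$ be a uniform set partition with these block sizes, and let $g$ be uniform on $\Omega_\Pi$. Then $g$ has law $\kappa_s$.*

White [14] found a description of this kind for the lazy chain while constructing a strong stationary time. We include a proof for continuous time, using the classical cut-and-join operator (see [6]).

PROOF. Let $\xi_\mu$ be the law of $g$ when the block sizes are $\mu$. Put $p_k=z_1^k+\cdots+z_n^k$, and let $P_g$ be the product of $p_k$ over the cycle lengths $k$ of $g$. Counting the ordered set partitions preserved by $g$ shows that $n!\,\xi_\mu(g)$ is the coefficient of $z^\mu$ in $P_g$. Let

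$$D=\frac12\sum_u z_u^2\partial_u^2+\sum_{u<v}\frac{z_uz_v}{z_u-z_v}(\partial_u-\partial_v).$$

Direct computation gives $Dp_k=\frac k2\sum_{r=1}^{k-1}p_rp_{k-r}$. In a product, each pair of factors $p_k,p_l$ also contributes the cross term $kl\,p_{k+l}$. These terms count the transpositions that split one cycle or join two. So $DP_g=\sum_\sigma P_{g\sigma}$, where $\sigma$ runs over the transpositions.

Now take the symmetric monomial in $z_u,z_v$ with exponents $a'\ge b'$. The $(u,v)$ term of $D$ sends it to $-b'$ times itself plus $(a'-b')\sum_{b'<l<a'}z_u^lz_v^{a'+b'-l}$. Extracting the coefficient of $z^\mu$ therefore gives

$$\sum_\sigma\xi_\mu(g\sigma)=\Big[\sum_{\rm parts}\binom a2-\sum_{\rm pairs}b\Big]\xi_\mu(g)+\sum_{\rm pairs}\sum_{r=1}^b(a-b+2r)\,\xi_{\mu'}(g),$$

where $\mu'$ is the result of the corresponding move. Since $\binom n2=\sum_{\rm parts}\binom a2+\sum_{\rm pairs}ab$ and $\sum_{r=1}^b(a-b+2r)=ab+b$, this says

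$$\sum_\sigma[\xi_\mu(g\sigma)-\xi_\mu(g)]=\sum_{\rm pairs}\sum_{r=1}^b(a-b+2r)[\xi_{\mu'}(g)-\xi_\mu(g)].$$

Multiplying by $2/n^2$ shows that $E[\xi_{\mu(t)}]$ and $\kappa_t$ solve the same forward equation. They agree at $t=0$. □

Our couplings draw a fresh pair $(\Pi,g)$ in each round. Let $B$ be a largest block of $\Pi$, with ties broken at random. Given its size, $B$ is a uniform subset. The next lemma describes the freedom that a coupling has within a round.

LEMMA 2. *Suppose that a factorization $x=\alpha\beta^{-1}$ is chosen before the round. Suppose that $\alpha'\in\alpha\Omega_\Pi$ and $\beta'\in\beta\Omega_\Pi$ are chosen after seeing $\Pi$ and $B$, but before seeing $g$. Then, given the past, $\alpha'g\beta'^{-1}$ has law $\mathbf K_s(x,\cdot)$.*

PROOF. Write $\alpha'=\alpha a$ and $\beta'=\beta b$. Given $\Pi$ and $B$, the permutation $h=agb^{-1}$ is uniform on $\Omega_\Pi$, so $h$ has law $\kappa_s$. We have $\alpha'g\beta'^{-1}=x\,\beta h\beta^{-1}$, and $\kappa_s$ is invariant under conjugation. □

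LEMMA 3. (a) *For $c>1/2$ and $\eta>0$ there is $\theta>0$ such that $P(|B|\ge\theta n)\ge1-\eta$ for all large $n$ and all $s\ge cn$.*

(b) *If $s/n\to\infty$ and $\delta\in(0,1)$ is fixed, then $P(n-|B|\le ne^{-(2-\delta)s/n})\to1$.*

PROOF. Schramm [12, Theorem 1.1] considers a product of at least $c'n$ uniform transpositions, where $c'>1/2$. He shows that its cycle lengths, divided by the size of the giant component in the graph of transposed pairs, converge to the Poisson–Dirichlet law. That component has linear size, and every cycle of $g$ lies in a block. Taking $1/2<c'<c$ gives (a).

For (b), let $a$ be the largest part of $\mu$. It never decreases, and it increases at rate at least $2a(n-a)/n^2$. So from any state with $a\ge\theta n$, the expected value of $n-a$ after a further time $t$ is at most $ne^{-2\theta t/n}$.

By (a), we have $a\ge\theta n$ at time $n$ with probability at least $1-\eta$. Markov's inequality then gives $a\ge(1-\delta/4)n$ at time $n+\sqrt{sn}=o(s)$ with probability at least $1-\eta-o(1)$. From such a state, the expected value of $n-a$ at time $s$ is at most $ne^{-(2-\delta/2-o(1))s/n}$. Apply Markov's inequality again and let $\eta\to0$. □

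**3. Short rounds.** Rounds shorter than $n/2$ by a constant factor leave the barrier in place, even for two decks.

THEOREM 1. *Let $2\le M\le n!$. If $c<1/2$ is fixed and $0<s\le cn$, then $T_s(M)=\Theta(n^2)$. If $s=n/2$, then for absolute constants $c_1,c_2>0$,*

$$c_1n^{5/3}\le T_s(M)\le c_2n^{5/3}\ln n.$$

Let $G$ be the graph of pairs transposed by time $s$. Its edges are independent, each with probability $1-e^{-2s/n^2}$. Let $p$ be the probability that two given points are connected in $G$.

LEMMA 4. *If $s\le n/2$ and $x\ne y$, then in any coupling of $\mathbf K_s(x,\cdot)$ and $\mathbf K_s(y,\cdot)$ the two decks agree with probability $O(p)$. The implied constant is absolute.*

PROOF. Let $\sigma=x^{-1}y$, let $J$ be the set of points it moves, and let $k=|J|$. The new decks $xg$ and $yh$ agree exactly when $g=\sigma h$. Call a permutation *joined* if one of its cycles contains two points of $J$. Call it *busy* if it fixes fewer than $k/20$ points of $J$.

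Suppose $g=\sigma h$. If $h$ is not joined, follow its cycle from a point $j\in J$. The permutation $g$ makes the same moves until the return to $j$, when it goes to $\sigma(j)$ instead. So at least one of $g,h$ is joined.

If $g=\sigma h$ and $g$ is not busy, then $h(j)=\sigma^{-1}(j)$ for at least $k/20$ points $j\in J$. Each such equality has probability at most $p$, so this event has probability at most $20p$. The same holds with $g$ and $h$ exchanged. Hence

$$P(g=\sigma h)\le40p+2\kappa_s(\text{joined and busy}).$$

To bound the last term, generate the permutation by running the chain. If a component of $G$ contains more than half of $J$, then at least a quarter of the pairs in $J$ are connected. This has probability at most $4p$.

For the remaining case, fix distinct $i,j\in J$. Condition on the vertex set $\Gamma$ of the component of $i$, where $j\in\Gamma$ and $k'=|J\setminus\Gamma|\ge k/2$. The steps within the complement of $\Gamma$ keep their original law. The number of points of $J\setminus\Gamma$ used as the first coordinate of such a step is binomial, with success probability at most $1-e^{-1/2}<0.4$. The same is true of second coordinates.

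By Hoeffding's inequality, both numbers are at most $0.45k'$ except with probability $2e^{-k'/200}$. When they are, at least $k'/10\ge k/20$ points of $J$ are fixed. Summing over pairs gives

$$\kappa_s(\text{joined and busy})\le4p+k^2e^{-k/400}p=O(p).\qquad\square$$

PROOF OF THEOREM 1. By Lemma 4, $T_s(M)$ is at least a constant times $s/p$. For $s\le cn$, counting paths gives $p\le(2s/n^2)/(1-2c)$. This proves the first lower bound, and (2) with $k=1$ gives the matching upper bound.

In the random graph with edge probability $1/n$, the expected size of the component of a given vertex is $O(n^{1/3})$ (see [8]). So $p=O(n^{-2/3})$ when $s=n/2$, which proves the second lower bound.

For the last upper bound, let $q$ be the probability that two given positions share a block when $s=n/2$. A tree component of $G$ whose edges were each used once is a single cycle of $g$. By Cayley's formula, the two positions lie in such a component of size $l$ with probability

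$$\binom{n-2}{l-2}l^{l-2}n^{-(l-1)}\exp\Big(-\frac{l(n-l)+\binom l2}{n}\Big).$$

By Stirling's formula, this is at least a constant times $1/(n\sqrt l)$ for $2\le l\le n^{2/3}$. Cycles lie within blocks, so $q$ is at least a constant times $n^{-2/3}$.

Fix a sorting network on $n$ wires with depth $d=O(\ln n)$ [1], and start wire $j$ at position $j$. The predecessors of a comparator are the previous comparators on its two wires. In each round, apply to every deck each unused comparator whose predecessors were used in earlier rounds and whose wires share a block. Then multiply each deck by $g$, and move the wire at each position $j$ to $g^{-1}(j)$. This is a valid coupling by Lemma 2, with $\beta$ and $\beta'$ the identity. Once every comparator has been used, all decks agree.

Each comparator waits a geometric number of rounds with parameter $q$ after it becomes ready. Along a fixed chain of successive predecessors these waits are independent. The total number of rounds is the sum of the waits along one of at most $nd2^d$ such chains, each of length at most $d$. A wait $X$ satisfies $E[e^{qX/4}]\le2$, so by Jensen's inequality the expected number of rounds is at most

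$$(4/q)\ln(nd\,4^d)=O(n^{2/3}\ln n).\qquad\square$$

**4. The sorting coupling.** Above $n/2$ the largest block has linear size, and a simple memoryless coupling suffices. It is valid by Lemma 2.

> *The sorting coupling*
> 1. **Choose** $\Pi$, $B$ and $g$ as in Section 2
> 2. **Rearrange** the items of $x$ in the positions $B$ into increasing order
> 3. **Let** $x\leftarrow xg$

As in Wilson's analysis of adjacent transpositions [15], we follow one threshold at a time. At *level* $i\in\{1,\ldots,n-1\}$, replace the items $1,\ldots,i$ by 0 and the others by 1. These strings determine the deck, and the coupling acts on each of them separately.

At level $i$, the bounding chain marks each position as known to be 0, known to be 1, or unknown. It also divides the unknown positions into ordered lists. A string is *bounded* if it has $i$ zeros, agrees with the known values and is nondecreasing along each list. At the start every position is unknown and forms its own list.

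> *Bounding chain for the sorting coupling at level $i$*
> 1. **Let** $l$ and $u$ be the least and greatest number of zeros in $B$ over all bounded strings
> 2. **Delete** the positions of $B$ from the lists
> 3. **Mark** the first $l$ positions of $B$ as 0, and those after the $u$th as 1
> 4. **Make** the other $u-l$ positions of $B$, in order, a new list of unknown positions
> 5. **Rename** each position $j$ as $g^{-1}(j)$

Bounded strings remain bounded. Line 1 takes polynomial time by dynamic programming over the lists. Complete coupling is detected when no level has an unknown position.

THEOREM 2. *Let $\tau$ be the time at which this bounding chain detects complete coupling. For each $c>1/2$ there is $\gamma<1$ such that, for all large $n$, all $s\ge cn$ and all integers $r\ge0$,*

$$P(\tau>rs)\le2n^2\gamma^r.$$

*In particular, $E[\tau]=O(n\ln n)$ when $s=cn$. If $s/n\to\infty$ and $s=o(n\ln n)$, then $E[\tau]\le(1+o(1))n\ln n$.*

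PROOF. Fix a level and condition on the current state. Let the lists have lengths $w_1,w_2,\ldots$, and put $W=\sum w_m$ and $S=\sum\sqrt{w_m}$. Primes denote values after the round. Let $W_B$ be the number of unknown positions in $B$. The total number of zeros is fixed, so $u-l\le\min\{W_B,W-W_B\}$. Therefore

$$W'\le\min\{W,\ 2(W-W_B)\}. \tag{3}$$

The lists give a second bound on $u-l$. Let $\rho=|B|/n$, and let $\Delta_m$ be the maximum of $\big||J\cap B|-\rho|J|\big|$ over initial segments $J$ of list $m$. The unknown zeros of a bounded string form initial segments with a fixed total length. Hence $u-l\le2\sum\Delta_m$.

To estimate $\Delta_m$ given $\rho$, assign independent uniform labels in $[0,1]$ to the positions. Realize $B$ as the $\rho n$ positions with the smallest labels, and let $B^*$ be the positions with labels at most $\rho$. With $B^*$ in place of $B$, Doob's inequality bounds the expected maximum by $\sqrt{w_m}$. Also $E|B\triangle B^*|\le\sqrt n/2$, so by symmetry list $m$ meets $B\triangle B^*$ in at most $w_m/(2\sqrt n)\le\sqrt{w_m}/2$ points on average. Thus $E[\Delta_m]\le\frac32\sqrt{w_m}$ and $E[u-l]\le3S$.

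By Lemma 3(a), choose $\theta$ with $P(\rho\ge\theta)\ge1/2$. Jensen's inequality gives

$$E[S']\le E\big[\sqrt{1-\rho}\,\big]S+\sqrt{3S}\le(1-\theta/4)S+\sqrt{3S}\le(1-\theta/8)S+6/\theta.$$

Let $S_0=96/\theta^2$. If $S\ge S_0$, this gives $E[S']\le S-\theta S/16$. If $S<S_0$, then $W\le S_0^2$. For large $n$, all unknown positions then lie in $B$ with probability at least $\eta=\frac12(\theta/2)^{S_0^2}$, in which case $W'=0$ by (3).

Put $L=12/(\theta\eta)$ and $V=S+L\mathbf 1_{S>0}$. In both cases, when $S>0$,

$$E[V']\le V-\max\{\theta S/16,\ 6/\theta\}\le\gamma V,\qquad\text{where }\gamma=1-\frac{6}{\theta(S_0+L)}.$$

The state $S=0$ is absorbing, and initially $V=n+L$. Markov's inequality and a sum over the levels prove the first claim.

For the last claim, fix $\delta\in(0,1)$ and let $\varepsilon=e^{-(2-\delta)s/n}$. Call a round *good* if $|B|\ge(1-\varepsilon)n$. By (3), a good round multiplies the expectation of $W$ by at most $2\varepsilon$, and no round increases $W$. So after $R$ good rounds, coupling is undetected with probability at most $n^2(2\varepsilon)^R$. By Lemma 3(b), the expected wait for a good round is $1+o(1)$ rounds. Hence

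$$E[\tau]\le(1+o(1))\,s\left[\frac{2\ln n}{\ln(1/(2\varepsilon))}+O(1)\right]=\left(\frac{2}{2-\delta}+o(1)\right)n\ln n.$$

Let $\delta\to0$. □

**5. A lower bound beyond the mixing time.** Just before time $\frac12n\ln n$, each deck still has a few items in their original positions. With many decks, this forces disagreement in many positions. A second coupon collector argument then applies to those positions.

THEOREM 3. *Let $s=o(n\ln n)$ and $2\le M\le n!$. There is a set $A$ of $M$ decks such that, for each fixed $\delta\in(0,1/2)$ and uniformly over all couplings in Definition 1,*

$$P\left(\tau_A\le\tfrac12n\ln(n\min\{M,\sqrt n\})-3\delta n\ln n\right)\to0.$$

PROOF. We use two facts about $g\sim\kappa_t$ with $t\le n\ln n$. First, by symmetry,

$$P(g(j)=j')\le1/(n-1)\qquad\text{for }j'\ne j. \tag{4}$$

Second, consider the number of points of a given set $J$ that no step has moved. Its mean $m$ is at least $|J|e^{-2t/n}$, and its variance is at most $m+m^2(e^{2t/n^2}-1)$. So if $|J|e^{-2t/n}\to\infty$, then

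$$P\left(g\text{ fixes at least }\tfrac12|J|e^{-2t/n}\text{ points of }J\right)\to1. \tag{5}$$

Enlarging $A$ cannot decrease $\tau_A$, so we may assume $M\le\sqrt n$. Choose distinct decks $x_1,\ldots,x_M$, with indices taken modulo $M$, that have these properties.

(i) For all sets $U,I$ of size at most $M$, at most $3M\ln n$ pairs $(l,j)$ satisfy $j\in U$ and $x_l(j)\in I$.

(ii) At most $2M$ pairs $(l,j)$ satisfy $x_l(j)=x_{l+1}(j)$.

Independent uniform decks have these properties with positive probability. For (i), take $|U|=|I|=M$ and let $X$ be the count for one deck. Then $E\binom Xr\le\binom Mr(M/n)^r\le1/r!$, so $E[e^X]\le e^{e-1}$. Hence (i) fails with probability at most $n^{2M}e^{2M}n^{-3M}\to0$. The count in (ii) has mean $M$, so (ii) fails with probability at most $1/2$. The decks are distinct with probability tending to 1.

Let $t_1$ be the largest multiple of $s$ not exceeding $(\frac12-\delta)n\ln n$. Let $y_l$ be the state of deck $l$ at that time, and let $U$ be the set of positions where the $y_l$ do not all agree. Call $(l,j)$ *kept* if $y_l(j)=x_l(j)$.

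By (5), each deck has at least $n^{2\delta}/2$ kept pairs with probability $1-o(1)$. Apply Markov's inequality to the number of exceptional decks. With probability $1-o(1)$, there are at least $Mn^{2\delta}/4$ kept pairs in total.

A kept pair with $j\notin U$ has $y_{l+1}(j)=x_l(j)$. By (ii) and (4), the expected number of such pairs is at most $4M$. So with probability $1-o(1)$, at least $Mn^{2\delta}/5$ kept pairs have $j\in U$. All the decks $y_l$ map $U$ onto the same set $I$, and these pairs have $x_l(j)\in I$. For large $n$, property (i) now forces $|U|>M$.

In particular $\tau_A>t_1$ with probability $1-o(1)$, which proves the theorem when $M\le n^{2\delta}$. Otherwise, let $t_2$ be the largest multiple of $s$ not exceeding $\frac12n\ln M-\delta n\ln n$. Condition on a history up to time $t_1$ with $|U|>M$. Choose $J\subset U$ of size $M$, and for each $j\in J$ choose $l(j)$ with $y_{l(j)}(j)\ne y_1(j)$.

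Since $t_1$ is the end of a round, each deck now moves according to $\mathbf K_{t_2}$. By (5), with probability $1-o(1)$ there is some $j\in J$ at which deck 1 still holds $y_1(j)$ at time $t_1+t_2$. By (4), the probability that deck $l(j)$ then holds $y_1(j)$ in position $j$ for some $j\in J$ is at most $M/(n-1)\to0$.

So $\tau_A>t_1+t_2$ with probability $1-o(1)$. Finally, $t_1+t_2\ge\frac12n\ln(nM)-2\delta n\ln n-2s$. □

Together with Theorem 2, this shows that $T_s(M)=\Theta(n\ln n)$ when $s=cn$ with $c>1/2$.

**6. The routing coupling.** We now match Theorem 3, which completes the proof of (1). The coupling in this section uses memory.

THEOREM 4. *If $s/n\to\infty$ and $s=o(n\ln n)$, then for $2\le M\le n!$,*

$$T_s(M)\le\left(\tfrac12+o(1)\right)n\ln\left(n\min\{M,\sqrt n\}\right).$$

A *box* $Y$ assigns a set of items $Y(j)$ to each position, as in Form 1 of [7]. It bounds $x$ if $x(j)\in Y(j)$ for all $j$. We consider only boxes that bound at least one deck. A position is *known* if $|Y(j)|=1$.

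Whenever a position is known, we delete its item from all the other sets. This does not change which decks are bounded. If $U$ is the set of unknown positions and $I=\bigcup_{j\in U}Y(j)$, we then have $|I|=|U|$. A *cell* is a pair $(j,i)$ with $j\in U$ and $i\in Y(j)$. A box with no cells bounds just one deck.

The plan is to show that a box with $w$ cells and few unknown positions collapses in time about $\frac12n\ln w$. The known positions will serve as the interior of a routing network.

An *$m$-superconcentrator* is a directed acyclic graph with $m$ inputs of indegree 0 and $m$ outputs of outdegree 0, in which any $d$ inputs can be joined to any $d$ outputs by $d$ vertex-disjoint paths. There is an absolute constant $C\ge1$ such that one exists for every $m$ with at most $Cm$ vertices and edges in total [9, 13].

LEMMA 5. *Let $Y$ be a box with $|U|\le n/(4C)$, let $|B|\ge n/2$, and put $N=\bigcup_{j\in U\setminus B}Y(j)$. There is a box $Y'$ such that:*

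(a) *every deck bounded by $Y$ can be rearranged within the positions $B$ so that it is bounded by $Y'$;*

(b) *$Y'(j)\subseteq Y(j)$ for $j\notin B$;*

(c) *$Y'$ has at most $C|N|$ cells with positions in $B$.*

PROOF. Let $F=U\setminus B$ and $d=|N|-|F|$. A deck $x$ bounded by $Y$ fills $U\cap B$ with the items of $I\setminus N$ and the $d$ items of $N\setminus x(F)$. Put the items of $I\setminus N$ into fixed positions of $U\cap B$, the same for every deck. This leaves a set $O$ of $d$ positions. If $d=0$, all of $B$ is now known and we are done.

Otherwise take an $|N|$-superconcentrator. Identify its inputs with the items of $N$. Identify $d$ of its outputs with $O$, and discard the other outputs. Identify its interior vertices with distinct positions of $B\setminus U$, which is possible because $|B\setminus U|\ge n/4\ge C|N|$. Each input and each interior vertex now carries an item that does not depend on $x$.

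Given $x$, choose disjoint paths from $N\setminus x(F)$ to $O$, and advance every item on these paths by one edge. This is a rearrangement within $B$. Afterward, each position in the network holds its own former item (if it is interior) or the item of an in-neighbor. Let $Y'$ list these possibilities, which number at most $C|N|$ in all. The other positions of $B$ are known, and the sets outside $B$ are left as they were. □

Applied to a single box with nearly $n^2$ cells, this would give time $n\ln n$. To do better, we write every deck as $\alpha\beta^{-1}$ with both factors in sparse boxes. Lemma 2 lets the two boxes collapse simultaneously. The factorization comes from a rearrangeable network of depth two. Such networks are due to Pippenger and Yao [10], and we prove the version that we need.

LEMMA 6. *Let $|U|=k$ and $|H|=2k$, with $k$ large. There are sets $E_1\subseteq U\times H$ and $E_2\subseteq H\times U$ of size $O(k^{3/2}\sqrt{\ln k})$ with the following property. For every permutation $y$ of $U$ there is an injection $h:U\to H$ such that $(j,h(j))\in E_1$ and $(h(j),y(j))\in E_2$ for all $j\in U$.*

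PROOF. Include each pair independently with probability $\sqrt{5(\ln k)/k}$. Say that $v\in H$ serves $(j,i)$ if $(j,v)\in E_1$ and $(v,i)\in E_2$.

Suppose that some $y$ has no injection. By Hall's theorem there are $r$ pairs, with distinct first coordinates and distinct second coordinates, whose servers all lie in a set of $r-1$ points. There are at most $k^{2r}(2k)^r$ choices of the pairs and the set. Each has probability at most $(1-5(\ln k)/k)^{rk}\le k^{-5r}$. The sum over $1\le r\le k$ tends to 0. The size bound holds with probability at least $1/2$ by Markov's inequality. □

PROOF OF THEOREM 4. Fix $\delta\in(0,1)$ and a set $A$ of $M$ decks. Let $w=nM$ if $M\le\sqrt n$, and $w=n^{3/2}\ln n$ otherwise. Set

$$c=\frac sn,\qquad\varepsilon=e^{-(2-\delta)c},\qquad k=\left\lceil\frac{n\sqrt c}{\ln n}\right\rceil,\qquad R=\left\lceil\frac{(\frac12+\delta)\ln w}{c}\right\rceil.$$

Then $k\to\infty$, $k=o(n)$ and $Rk/n=O(c^{-1/2})\to0$.

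In Phase I we run the coupling of [7] until its bounding chain has at most $k$ unknown positions. By (2) this takes expected time $o(n\ln n)$. There is then a deck $z$ and a set $U$ of $k$ positions such that every current deck is $zy$ for some permutation $y$ of $U$.

Next we construct two boxes $Y$ and $Z$, each with at most $3k$ unknown positions and at most $w$ cells, such that

$$\text{every current deck is }\alpha\beta^{-1}\text{ with }\alpha\text{ bounded by }Y\text{ and }\beta\text{ bounded by }Z. \tag{6}$$

If $M\le\sqrt n$, let $Y$ be the smallest box bounding the current decks, and let $Z$ bound only the identity.

Otherwise choose a set $H$ of $2k$ positions disjoint from $U$, and apply Lemma 6. For the deck $zy$, let $\beta=\prod_{j\in U}(j\ \,h(j))$ and $\alpha=zy\beta$. For $j\in U$,

$$\beta(j)=h(j),\qquad\beta(h(j))=j,\qquad\alpha(j)=z(h(j)),\qquad\alpha(h(j))=z(y(j)).$$

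At all other positions $\beta$ is the identity and $\alpha$ agrees with $z$. So each factor lies in a box whose unknown positions are in $U\cup H$ and which has at most $2k+2|E_1|+|E_2|$ cells. For large $n$ this is at most $w$.

As before, call a round good if $|B|\ge(1-\varepsilon)n$. Phase II repeats the following round until $R$ good rounds have occurred. It is abandoned if either box ever has more than $n/(4C)$ unknown positions.

> *The routing coupling*
> 1. **Fix** a factorization $x=\alpha\beta^{-1}$ as in (6) for each current deck $x$
> 2. **Choose** $\Pi$, $B$ and $g$ as in Section 2
> 3. **Case I:** the round is good
> 4. $\quad$ **Apply** Lemma 5 to $Y$ and to $Z$, giving boxes $Y',Z'$ and rearrangements $\alpha',\beta'$
> 5. **Case II:** the round is not good
> 6. $\quad$ **Let** $(Y',Z',\alpha',\beta')\leftarrow(Y,Z,\alpha,\beta)$
> 7. **Let** $x\leftarrow\alpha'g\beta'^{-1}$, $Z\leftarrow Z'$, and $Y(j)\leftarrow Y'(g(j))$ for all $j$

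Any deck $x$ that is not current is sent to $xg$. The coupling is valid by Lemma 2, and it preserves (6). If neither box has a cell, then all current decks are equal. So the pair of boxes detects coupling as well as steering it.

Follow one of the two boxes, and let $I_0$ be its initial set of unknown items, so that $|I_0|\le3k$. After $r$ good rounds, let $w_r$ be its number of cells, and let $v_r$ be the number of those whose item is not in $I_0$. Set both to 0 if the phase was abandoned before that round. Renaming positions changes neither count.

In a good round each position lies outside $B$ with conditional probability at most $\varepsilon$. Let $\tilde w$ and $\tilde v$ be the parts of $w_r$ and $v_r$ that come from positions outside $B$. In Lemma 5 we have $|N|\le\tilde w$ and $|N|\le3k+\tilde v$. Therefore

$$E[w_{r+1}]\le(C+1)\varepsilon E[w_r],\qquad E[v_{r+1}]\le(C+1)\varepsilon E[v_r]+3Ck.$$

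For large $n$ we have $(C+1)\varepsilon\le1/2$. Since $v_0=0$, it follows that $E[v_r]\le6Ck$ for all $r$. The number of unknown positions equals the number of unknown items, which is at most $3k+v_r$. By Markov's inequality, the phase is abandoned with probability $O(Rk/n)\to0$. Moreover,

$$E[w_R]\le w\,((C+1)\varepsilon)^R\le w^{\,1-(2-\delta-o(1))(1/2+\delta)}\to0.$$

So with probability $1-o(1)$, Phase II ends with no cells in either box.

By Lemma 3(b), the two phases together take expected time at most

$$o(n\ln n)+(1+o(1))Rs=\left(\tfrac12+\delta+o(1)\right)n\ln w.$$

If they fail, begin again from the current decks. The estimates are uniform in the starting set, so restarting multiplies the expected time by $1+o(1)$. Let $\delta\to0$. □

**7. Extensions and open problems.** Some upper restriction on $s$ is needed in (1). If $s=(\frac12+\delta)n\ln n$, then Lemma 3(b) gives $|B|=n$ with probability tending to 1, and one round of the sorting coupling merges every deck. This is White's separation bound [14]. The constant $\frac34$ arises from having a boundary between rounds shortly before the mixing time.

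For memoryless complete couplings with $n\ll s\ll n\ln n$, Theorems 2 and 3 place the best constant between $\frac34$ and 1. We do not know its value. The constant for fixed $s/n>1/2$ is also open, as is the need for the logarithm at $s=n/2$.

Finally, our constructions rely on continuous time through Lemma 1. That lemma fails for an odd number of steps of $\mathbf K$ when $n>2$, because the expected sign of the permutation is then negative. Carrying the upper bounds over to rounds with a fixed number of steps would require a separate treatment of parity.

## REFERENCES

[1] AJTAI, M., KOMLÓS, J. and SZEMERÉDI, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica* **3** 1–19.

[2] BERESTYCKI, N. and ŞENGÜL, B. (2019). Cutoff for conjugacy-invariant random walks on the permutation group. *Probab. Theory Related Fields* **173** 1197–1241.

[3] BLUMBERG, O. (2011). A coupling argument for the random transposition walk. arXiv:1109.3915.

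[4] BURTON, R. and KOVCHEGOV, Y. (2006). Mixing times via super-fast coupling. arXiv:math/0609568.

[5] DIACONIS, P. and SHAHSHAHANI, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* **57** 159–179.

[6] GOULDEN, I. P. (1994). A differential operator for symmetric functions and the combinatorics of multiplying transpositions. *Trans. Amer. Math. Soc.* **344** 421–440.

[7] HUBER, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Probab.* **14** 734–753.

[8] JANSON, S. and WARNKE, L. (2018). On the critical probability in percolation. *Electron. J. Probab.* **23** Paper 1.

[9] PIPPENGER, N. (1977). Superconcentrators. *SIAM J. Comput.* **6** 298–304.

[10] PIPPENGER, N. and YAO, A. C.-C. (1982). Rearrangeable networks with limited depth. *SIAM J. Algebraic Discrete Methods* **3** 411–417.

[11] PROPP, J. G. and WILSON, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.

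[12] SCHRAMM, O. (2005). Compositions of random transpositions. *Israel J. Math.* **147** 221–243.

[13] VALIANT, L. G. (1976). Graph-theoretic properties in computational complexity. *J. Comput. System Sci.* **13** 278–285.

[14] WHITE, G. (2019). A strong stationary time for random transpositions. arXiv:1910.00770.

[15] WILSON, D. B. (2004). Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* **14** 274–325.
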